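# A Short Proof of the Prediction Rates of Projected Tensor POET

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Kim (2024) state max norm and relative Frobenius norm rates for their PT-POET predictor of a large volatility matrix. We give a short deterministic proof that estimates neither the loadings, the sieve coefficients, nor the core tensor. It uses one elementary perturbation lemma and the Eckart–Young theorem, and it improves the factor part of the rate by $\sqrt J$, where $J$ is the sieve dimension. Read literally, the original statement is false, because the predictor averages the past idiosyncratic matrices while the target contains only the last one. We isolate the missing term exactly. The stated rates hold when this term vanishes, and they hold for general martingale dynamics when the last day replaces the average. Three side conditions are made explicit, and counterexamples show that none can be deleted.

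## 1 Introduction

High-frequency prices allow a daily integrated volatility matrix to be estimated entry by entry despite microstructure noise (Zhang et al., 2005; Jacod et al., 2009). For many assets, such estimates are usually regularized by principal orthogonal complement thresholding, or POET (Fan et al., 2013; Aït-Sahalia and Xiu, 2017). Forecasting also requires a model across days. Kim and Fan (2019) and Shin et al. (2021) model eigenvalue dynamics, and Yuan et al. (2026) use a matrix autoregression. Choi and Kim (2024), henceforth CK, stack the daily matrices into a tensor and combine POET with projected principal components (Fan et al., 2016). Their main result, Theorem 3.1, bounds the one-day-ahead error of the resulting PT-POET predictor.

This paper proves those bounds from one observation: the predicted factor matrix is the least squares extrapolation of a tensor obtained by successive projections. We measure a tensor by the largest root mean square of its entrywise time series. In this norm, each projection multiplies the error by at most a constant. The argument needs no sign or rotation alignment, no separation among the leading eigenvalues, and no eigengap in the time mode. CK's own proof is in an online supplement that we have not seen, and we know of no other proof.

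The theorem cannot be proved verbatim, because it fails when the idiosyncratic volatility moves over time. We prove a corrected statement that reduces to CK's bounds, with better powers of $J$, whenever the omitted term vanishes. Remark 3.2 lists every difference between the two statements.

The individual tools are not new. Lemma A.1 is a projector version of Theorem 4.2 of Cape et al. (2019), which sharpens Fan et al. (2018). We reprove it using their idea of bounding row norms through the eigenvalue equation. The gap-free use of the Eckart–Young theorem is known from Zhang and Xia (2018) and Luo et al. (2021). The thresholding step follows Bickel and Levina (2008) and Rothman et al. (2009), and the treatment of the relative norm goes back to Fan et al. (2008, 2013). In related settings, Bai and Ng (2020) simplify factor asymptotics through norm bounds, and Habibnia and Kazemzadeh (2026) analyze POET through subspaces rather than individual eigenvectors. Our contribution is the reduction of PT-POET to these tools, together with the correction.

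Section 2 recalls the model and the predictor. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The Appendix contains the complete proof.

## 2 Model Setup and Estimation Procedure

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. The largest absolute row and column sums are $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Eigenvalues $\lambda_k$ are in decreasing order.

A tensor $\mathcal T=(T_l)_{l\le D}$ has $p\times p$ slices. The products $\mathcal T\times_1B$, $\mathcal T\times_2B$ and $\mathcal T\times_3B$ have $l$th slices $BT_l$, $T_lB'$ and $\sum_kB_{lk}T_k$. In particular, $\mathcal T\times_3h'=\sum_lh_lT_l$ for a vector $h$. The unfolding $\mathcal M_1(\mathcal T)$ is $[T_1,\dots,T_D]$, and $\mathcal M_3(\mathcal T)$ has rows $\mathrm{vec}(T_l)'$. Our working norm is

$$\|\mathcal T\|_*=\max_{i,j}\Big(\frac1D\sum_{l=1}^DT_{l,ij}^2\Big)^{1/2}.$$

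### 2.1 A Model Setup

The integrated volatility matrix of day $l\le D+1$ is a sum of positive semidefinite factor and idiosyncratic parts:

$$\Gamma_l=\Psi_l+\Sigma_l,\qquad \Psi_l=\Psi(x_l),\qquad \Psi(x)=\mathcal F\times_1Q\times_2Q\times_3g(x)'.\tag{2.1}$$

Here $\mathcal F$ is $r_1\times r_1\times r_2$, the covariates $x_l$ lie in a set $\mathcal X\subset\mathbb R^d$, and $r_1,r_2,d$ are fixed. The $p\times r_1$ matrix $Q$ and the $D\times r_2$ matrix $V=(g(x_1),\dots,g(x_D))'$ have orthonormal columns. Put $\mathcal S=(\Psi_l)_{l\le D}$ and $\Pi=QQ'$.

The function $g$ has an additive sieve expansion $g(x)=A'\phi(x)+R(x)$. The vector $\phi(x)\in\mathbb R^{Jd}$ lists the basis functions $\phi_1,\dots,\phi_J$ evaluated at each coordinate of $x$. Let $\Phi$ have rows $\phi(x_l)'$ for $l\le D$, and let $P=\Phi(\Phi'\Phi)^{-1}\Phi'$.

For some $\eta\in[0,1)$, with the convention $0^0=0$, the idiosyncratic matrices satisfy

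$$\max_{l\le D}\max_i\sum_j|\Sigma_{l,ij}|^\eta(\Sigma_{l,ii}\Sigma_{l,jj})^{(1-\eta)/2}=O(s_p).\tag{2.2}$$

In CK's model, $\Psi_{D+1}$ is determined by the information $\mathcal I_D$ available after day $D$, and $(\Sigma_l)$ is a martingale. The target and the relative Frobenius norm are therefore

$$\Gamma^*=E(\Gamma_{D+1}\mid\mathcal I_D)=\Psi_{D+1}+\Sigma_D,\qquad \|B\|_{\Gamma^*}=p^{-1/2}\|\Gamma^{*-1/2}B\,\Gamma^{*-1/2}\|_F .$$

The price process enters only through symmetric estimates $\hat\Gamma_l$, each computed from $m$ intraday observations.

### 2.2 Projected Tensor POET

The procedure has four steps.

1. Let $\bar\Psi_l$ be the part of $\hat\Gamma_l$ belonging to its $r_1$ largest eigenvalues. Set $\bar{\mathcal S}=(\bar\Psi_l)$ and $\tilde{\mathcal S}=(\tilde\Psi_l)=\bar{\mathcal S}\times_3P$.

2. Let $\hat Q$ and $\hat V$ hold the leading $r_1$ and $r_2$ left singular vectors of $\mathcal M_1(\tilde{\mathcal S})$ and $\mathcal M_3(\tilde{\mathcal S})$. Define
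$$\hat{\mathcal F}=\tilde{\mathcal S}\times_1\hat Q'\times_2\hat Q'\times_3\hat V',\qquad \hat A=(\Phi'\Phi)^{-1}\Phi'\hat V,$$
$$\hat{\mathcal S}=(\hat\Psi_l)=\hat{\mathcal F}\times_1\hat Q\times_2\hat Q\times_3\hat V,\qquad \hat\Psi(x)=\hat{\mathcal F}\times_1\hat Q\times_2\hat Q\times_3\phi(x)'\hat A .$$

3. Obtain $\hat\Sigma_l$ from $\tilde\Sigma_l=\hat\Gamma_l-\hat\Psi_l$ as follows. A diagonal entry $z$ becomes $z\vee0$. An off-diagonal entry $z$ becomes $s_{ij}(z)1\{|z|\ge\tau_{ij}\}$, where $\tau_{ij}=\tau\{(\tilde\Sigma_{l,ii}\vee0)(\tilde\Sigma_{l,jj}\vee0)\}^{1/2}$. The generalized thresholding rule satisfies $|s_{ij}(z)-z|\le\tau_{ij}$.

4. For a set of days $L$, predict
$$\hat\Gamma^L_{D+1}=\hat\Psi(x_{D+1})+\frac1{|L|}\sum_{l\in L}\hat\Sigma_l .$$

CK use $L=\{1,\dots,D\}$, which we call the *averaged* predictor. We also treat the *last-day* predictor, $L=\{D\}$.

## 3 Asymptotic Properties

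Write $\epsilon_m=m^{-1/4}\sqrt{\log(pD\vee m)}$ and $\bar\phi=\max_{j\le J}\sup_x|\phi_j(x)|$. We use the following conditions.

**Assumption 3.1.**

- (i) $\lambda_{r_1}(\Psi_l)\ge C_1p$ for $l\le D$, where $C_1>0$.
- (ii) $\max_i\Pi_{ii}\le\mu/p$ for a constant $\mu$.
- (iii) $\|\mathcal F\|_F=O_P(p\sqrt D)$.
- (iv) $\lambda_{\min}(\Sigma_l)>c_1>0$ and $\|\Sigma_l\|_1\le c_2s_p$ for $l\le D$.
- (v) $\max_{l\le D}\|\hat\Gamma_l-\Gamma_l\|_{\max}\le C\epsilon_m$ with probability tending to one.

**Assumption 3.2.**

- (i) $\lambda_{\min}(D^{-1}\Phi'\Phi)>c_{\min}>0$ with probability tending to one.
- (ii) The entries of $\Phi$ have uniformly bounded second moments.

**Assumption 3.3.** $\sup_{x\in\mathcal X}\|R(x)\|^2=O(J^{-\kappa}/D)$.

**Remark 3.1.** Each condition follows from CK's assumption with the same number. By 3.1(i), every $\Psi_l$ has the same range as $\Pi$, so their incoherence condition gives 3.1(ii). Summing their upper bounds on the singular value gaps of $\mathcal M_1(\mathcal F)$ gives 3.1(iii). We do not need their normalization of $\mathcal F$, their bound on the sieve coefficients, or $J=o(\sqrt D)$.

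Define

$$\rho=\epsilon_m+s_p/p+J^{-\kappa/2},\qquad \omega=\sqrt J\,\rho,\qquad \delta=J\bar\phi\,\rho .$$

The last two quantities are CK's $\omega_m$ and $\delta_{m,p,D}$. For the averaged predictor with $\tau\asymp\omega$, their theorem asserts

$$\|\hat\Gamma^L_{D+1}-\Gamma^*\|_{\max}=O_P(\delta),\tag{3.1}$$

$$\|\hat\Gamma^L_{D+1}-\Gamma^*\|_{\Gamma^*}=O_P\big(\delta+s_p/\sqrt p+\sqrt p\,\delta^2+s_p\omega^{1-\eta}\big).\tag{3.2}$$

Throughout, $m,p,D,J\to\infty$ with $\omega\to0$. Outside this regime $\delta$ is unbounded, and (3.1)–(3.2) make no consistency claim.

The factor part is handled by one result, which covers in-sample and out-of-sample points together.

**Proposition 3.1.** *Under Assumptions 3.1–3.3, with $\hat\Pi=\hat Q\hat Q'$,*

$$\|\hat\Pi-\Pi\|_\infty+\|\hat{\mathcal S}-\mathcal S\|_*+\sup_{x\in\mathcal X}\frac{\|\hat\Psi(x)-\Psi(x)\|_{\max}}{1+\|\phi(x)\|}=O_P(\rho).$$

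*Moreover, $\hat\Psi_l=\hat\Psi(x_l)$ for $l\le D$.*

For the main theorem, put

$$\Delta_L=\frac1{|L|}\sum_{l\in L}\Sigma_l-\Sigma_D,\qquad \bar\sigma=\max_{l\le D}\max_i\Sigma_{l,ii}.$$

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold and $\tau\asymp\omega$. Let $L=\{1,\dots,D\}$ or $L=\{D\}$.*

*(a) We have*

$$\|\hat\Gamma^L_{D+1}-\Gamma^*-\Delta_L\|_{\max}=O_P\big(\delta/\sqrt J+\bar\sigma\omega\big).$$

*(b) Suppose also that Assumption 3.1(i) holds on day $D+1$ and that $\max_{l\in L}\|\phi(x_l)\|=O_P(\sqrt J)$. If $\tau\ge K\omega$ for a sufficiently large constant $K$, then*

$$\|\hat\Gamma^L_{D+1}-\Gamma^*-\Delta_L\|_{\Gamma^*}=O_P\big(\delta/\sqrt J+\sqrt p\,\delta^2/J+s_p\omega^{1-\eta}\big).$$

The precise meaning of (b) is that, for each $\alpha>0$, there is a $K$ for which the bound holds, up to a constant, with probability at least $1-\alpha$ in all large samples. If the $O_P$ bounds on $\|\mathcal F\|_F$ and $\|\phi(x_l)\|$ hold with fixed constants with probability tending to one, a single $K$ serves for every $\alpha$.

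**Remark 3.2.** The theorem contains three side conditions that CK do not state.

- *Bounded variances.* Part (a) has the order in (3.1) when $\bar\sigma=O_P(1)$, or more generally when $\bar\sigma=O_P(\sqrt J\bar\phi)$.
- *A threshold above the in-sample error.* Part (b) needs the customary large constant in $\tau$ and a bound on $\|\phi(x_l)\|$. For the last-day predictor, that bound is automatic by Assumption 3.2(ii). For the averaged predictor, it holds for bounded bases and for normalized B-splines.
- *Pervasive factors on the forecast day.* This is used only in part (b).

Under these conditions, the averaged predictor satisfies (3.1) or (3.2) **if and only if** $\Delta_L$ itself is of the asserted order. In particular, it satisfies both when $\Sigma_l$ is constant, as in CK's simulation design. The last-day predictor has $\Delta_L=0$, so it satisfies both for arbitrary martingale dynamics. The term $s_p/\sqrt p$ is never needed.

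## 4 Counterexamples

This section shows that each departure from CK's statement is forced. The proof of Theorem 3.1 does not depend on it.

Let $D=m=4^n$, $p=2^n$, $J=\lfloor D^{1/30}\rfloor$, $s_p=\log p$, $\eta=0$, $\kappa=16$ and $r_1=r_2=d=1$. Then $\rho\sim\epsilon_m$. We use hard thresholding.

Let $x_1,\dots,x_D$ be a uniformly random ordering, known at time zero, of the points $\pm(2k-1)/D$ for $k\le D/2$. Set $x_{D+1}=x_1$. For a parameter $H\in[1,J]$, equal to $1$ unless stated otherwise, take

$$\phi_1=1,\qquad \phi_j(x)=\sqrt2\cos\{\pi(j-1)x\}\quad(1<j<J),\qquad \phi_J(x)=\mathrm{sgn}(x)\big(1+H\,1\{|x|\le H^{-2}\}\big).$$

By parity and discrete cosine orthogonality, $D^{-1}\Phi'\Phi$ is diagonal with entries in $[1,5]$. Let $Q=\mathbf 1/\sqrt p$, $g=\phi_1/\sqrt D$ and $\mathcal F=p\sqrt D$, so that $\Psi_l=\mathbf 1\mathbf 1'$.

All of CK's assumptions hold in the examples below. Except in Example 4.2, both rates in (3.1)–(3.2) are $O(D^{-1/10})$. The first two examples allow any $\hat\Gamma_l$ satisfying Assumption 3.1(v).

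**Example 4.1 (the term $\Delta_L$).** Let $\xi_k$ be independent random signs, with $\xi_k$ revealed at noon on day $4^k$. Set

$$\Sigma_l=M_lI,\qquad M_l=5+\sum_{k\ge1:\,4^k\le l}\xi_k/k^2\in(3,7).$$

This martingale arises from the spot variance $M_{l-1}$ before noon and $2M_l-M_{l-1}$ after noon.

For the averaged predictor, $\Delta_L=aI$, where $a$ is $-(1-1/D)\xi_n/n^2$ plus a term independent of $\xi_n$. Hence $|a|\ge1/(2n^2)$ with probability at least $1/2$. Also, $\|\Delta_L\|_{\max}=|a|$ and $\|\Delta_L\|_{\Gamma^*}\ge|a|\sqrt{1-1/p}/7$. For large $K$, Theorem 3.1 shows that the prediction error is $\Delta_L+O_P(D^{-1/10})$ in both norms. Since $n\asymp\log D$, both (3.1) and (3.2) fail.

**Example 4.2 (unbounded variances).** Take $J=\lfloor\log p\rfloor$ instead. Let every $\Sigma_l$ be the identity, except that $\Sigma_{l,11}=\Sigma_{l,22}=s_p$ and $\Sigma_{l,12}=\Sigma_{l,21}=\tau s_p/2$.

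Proposition 3.1 gives $\max_l\|\tilde\Sigma_l-\Sigma_l\|_{\max}=O_P(\omega)$. With probability tending to one, entry $(1,2)$ is therefore thresholded to zero on every day. The resulting error has order $s_p\omega$, whereas $\delta\asymp\sqrt{s_p}\,\omega$. Thus (3.1) fails.

For the remaining examples, take $\Sigma_l=I$, a sign vector $v\perp\mathbf 1$, and

$$\hat\Gamma_l=\Gamma_l+\epsilon_m\{\mathrm{sgn}(x_l)\mathbf 1\mathbf 1'+vv'\}.$$

Then $\bar\Psi_l=\{1+1/p+\epsilon_m\mathrm{sgn}(x_l)\}\mathbf 1\mathbf 1'$. The tensor $\tilde{\mathcal S}$ has rank one, so $\hat{\mathcal S}=\tilde{\mathcal S}$. It follows that

$$\hat\Psi(x)=\{(1+1/p)\phi_1(x)+\beta\epsilon_m\phi_J(x)\}\mathbf 1\mathbf 1',\qquad \tilde\Sigma_l=I+\epsilon_mvv'+t_l\mathbf 1\mathbf 1',$$

where $t_l=\epsilon_m\{\mathrm{sgn}(x_l)-\beta\phi_J(x_l)\}-1/p$. The coefficient $\beta$ comes from regressing $\mathrm{sgn}(x_l)$ on $\phi_J(x_l)$. It equals $1/2$ when $H=1$ and tends to $1/2$ when $H\to\infty$.

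**Example 4.3 (the threshold).** Choose $H\to\infty$ with $H\epsilon_m\ge3\tau$. On days with $|x_l|>H^{-2}$, all off-diagonal entries are $o(\tau)$ and are removed. On the remaining days, a fraction asymptotic to $H^{-2}$, we have $|t_l|\sim H\epsilon_m/2$ and all entries are kept.

Thus $v$ is an eigenvector of the averaged predictor's error, with eigenvalue asymptotic to $p\epsilon_mH^{-2}$. Since $\Gamma^*v=v$, the relative error is at least $(1-o(1))\sqrt p\,\epsilon_mH^{-2}\gg D^{-1/10}$, and (3.2) fails.

Taking $H=J$ defeats every $\tau\asymp\omega$, so the bound on $\|\phi(x_l)\|$ cannot be deleted. Taking $H=4K\sqrt J$ respects that bound and defeats $\tau=K\omega$, so $K$ must be large relative to the constants of the model.

**Example 4.4 (the forecast day).** Take $H=1$ and add the point $x_{D+1}=2$ to $\mathcal X$. At this point let $\phi_J=1$ and let all other basis functions vanish. Then $\Gamma^*=I$, $\hat\Psi(x_{D+1})=\epsilon_m\mathbf 1\mathbf 1'/2$ and $\hat\Sigma_l=(1+O(\epsilon_m))I$. The relative error is asymptotic to $\sqrt p\,\epsilon_m/2\to\infty$, so (3.2) fails.

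## 5 Conclusion

The factor part of PT-POET is a sequence of projections followed by a least squares extrapolation. In the norm $\|\cdot\|_*$, the projections cost only constants, and the extrapolation costs a factor of order $1+\|\phi(x)\|$. This gives a short proof of the prediction rates and shows that averaging the idiosyncratic estimates introduces the bias $\Delta_L$. Under martingale dynamics, using the last day removes that bias.

## Appendix: Proofs

We use two classical results. Weyl's inequality states that $|\lambda_k(G+N)-\lambda_k(G)|\le\|N\|$ for symmetric $G$ and $N$. The Eckart–Young theorem states that projecting a matrix onto its $r$ leading left singular vectors gives a nearest matrix of rank at most $r$ in Frobenius norm.

Fix $\alpha>0$. In large samples, Assumptions 3.1(iii), 3.1(v) and 3.2(i) hold with fixed constants on an event of probability at least $1-\alpha/2$. We argue deterministically on this event, and $C$ denotes a constant that may change between occurrences.

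### A.1 Preliminaries

The triangle and Cauchy–Schwarz inequalities give, for $k=1,2$,

$$\|\mathcal T\times_kB\|_*\le\|B\|_\infty\|\mathcal T\|_*,\qquad \|\mathcal T\times_3B\|_*\le\|B\|\,\|\mathcal T\|_*,\qquad \|\mathcal T\times_3h'\|_{\max}\le\sqrt D\,\|h\|\,\|\mathcal T\|_*.\tag{A.1}$$

Each row of $\Pi$ has Euclidean norm at most $\sqrt{\mu/p}$. Hence $\|\Pi\|_{\max}\le\mu/p$, $\|\Pi\|_\infty\le\mu$, and

$$T=\Pi T\Pi\quad\Longrightarrow\quad\|T\|_{\max}\le(\mu/p)\|T\|_F.\tag{A.2}$$

Every tensor satisfies the first two inequalities below. The third holds when all slices satisfy $T_l=\Pi T_l\Pi$:

$$\frac{\|\mathcal T\|_F^2}{p^2D}\le\|\mathcal T\|_*^2\le\frac1D\sum_l\|T_l\|_{\max}^2\le\frac{\mu^2\|\mathcal T\|_F^2}{p^2D}.\tag{A.3}$$

Since $\|\mathcal S\|_F=\|\mathcal F\|_F$, it follows that $\|\mathcal S\|_*^2\le D^{-1}\sum_l\|\Psi_l\|_{\max}^2\le C$.

**Lemma A.1.** *Let $G$ and $N$ be symmetric, with $G=\Pi G\Pi\succeq\lambda\Pi$ and $\|N\|_\infty\le\theta\lambda$, where $\lambda>0$ and $\theta\le1/(4+4\mu)$. Let $U$ hold $r_1$ leading orthonormal eigenvectors of $G+N$. Then $\|UU'-\Pi\|_{\max}\le C\theta/p$, where $C$ depends only on $\mu$.*

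*Proof.* Write $(G+N)U=U\Lambda$. Since $\|N\|\le\|N\|_\infty$, Weyl's inequality gives $\|\Lambda^{-1}\|\le2/\lambda$. Set

$$W=(I-\Pi)U=(I-\Pi)NU\Lambda^{-1}.$$

Let $u$ and $w$ be the largest Euclidean row norms of $U$ and $W$. The last expression for $W$ and the identity $U=\Pi U+W$ give

$$w\le2(1+\mu)\theta u\le u/2,\qquad u\le\sqrt{\mu/p}+w.$$

Hence $u\le2\sqrt{\mu/p}$ and $w\le C\theta/\sqrt p$. Now expand

$$UU'-\Pi=WU'+\Pi UW'-\Pi(I-UU')\Pi .$$

The first two terms have entries bounded by $wu$ and $w\sqrt{\mu/p}$. The matrix $\Pi(I-UU')\Pi$ is positive semidefinite, with trace $r_1-\|\Pi U\|_F^2=\|W\|_F^2\le pw^2$. By (A.2), its entries are bounded by $\mu w^2$. All three bounds are at most $C\theta/p$. ∎

### A.2 Proof of Proposition 3.1

Let $\Theta=\hat V\hat V'$ and $h(x)=\Phi(\Phi'\Phi)^{-1}\phi(x)$. Substituting the definitions of $\hat{\mathcal F}$ and $\hat A$ gives

$$\hat{\mathcal S}=\tilde{\mathcal S}\times_3\Theta\times_1\hat\Pi\times_2\hat\Pi,\qquad \hat\Psi(x)=\hat{\mathcal S}\times_3h(x)',\qquad \sqrt D\,\|h(x)\|\le C\|\phi(x)\|.\tag{A.4}$$

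The truncated singular value decomposition $\Theta\mathcal M_3(\tilde{\mathcal S})$ has its columns in the range of $\mathcal M_3(\tilde{\mathcal S})$, hence in the range of $P$. Therefore $\hat{\mathcal S}\times_3P=\hat{\mathcal S}$. Since $h(x_l)$ is the $l$th column of $P$, we get $\hat\Psi_l=\hat\Psi(x_l)$.

We now follow the error through the procedure.

*Step 1: daily truncation.* The matrix $N_l=\hat\Gamma_l-\Psi_l$ is symmetric, and $\|N_l\|_\infty\le c_2s_p+Cp\epsilon_m\le Cp\rho$. Let $\bar\Pi_l$ project onto the $r_1$ leading eigenvectors of $\hat\Gamma_l$. Lemma A.1 with $\lambda=C_1p$ gives $\|\bar\Pi_l-\Pi\|_{\max}\le C\rho/p$. The identity $\bar\Psi_l-\Psi_l=\bar\Pi_lN_l+(\bar\Pi_l-\Pi)\Psi_l$ then yields

$$\|\bar\Psi_l-\Psi_l\|_{\max}\le\|\bar\Pi_l\|_{\max}\|N_l\|_1+p\|\bar\Pi_l-\Pi\|_{\max}\|\Psi_l\|_{\max}\le C\rho\,(1+\|\Psi_l\|_{\max}).$$

Squaring and averaging over $l$ gives $\|\bar{\mathcal S}-\mathcal S\|_*\le C\rho$.

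*Step 2: sieve projection.* Define $\Psi^\circ(x)$ by replacing $g(x)$ with $A'\phi(x)$ in (2.1), and let $\mathcal S^\circ=(\Psi^\circ(x_l))_{l\le D}$. By (A.2),

$$\|\mathcal S-\mathcal S^\circ\|_*\le\sup_x\|\Psi(x)-\Psi^\circ(x)\|_{\max}\le\frac\mu p\|\mathcal F\|_F\sup_x\|R(x)\|\le C\rho.\tag{A.5}$$

Since $P\Phi=\Phi$, we have $\tilde{\mathcal S}-\mathcal S^\circ=(\bar{\mathcal S}-\mathcal S^\circ)\times_3P$. Thus $\|\tilde{\mathcal S}-\mathcal S\|_*\le C\rho$ by (A.1).

*Step 3: truncation in time.* The matrix $\mathcal M_3(\mathcal S)$ has rank at most $r_2$. By the Eckart–Young theorem,

$$\|\mathcal S\times_3(I-\Theta)\|_F\le\|\tilde{\mathcal S}\times_3(I-\Theta)\|_F+\|\tilde{\mathcal S}-\mathcal S\|_F\le2\|\tilde{\mathcal S}-\mathcal S\|_F .$$

Every slice $T_l$ of $\mathcal S\times_3(I-\Theta)$ satisfies $T_l=\Pi T_l\Pi$. So (A.3) gives $\|\mathcal S\times_3(I-\Theta)\|_*\le2\mu\|\tilde{\mathcal S}-\mathcal S\|_*$. Together with (A.1), this shows

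$$\|\tilde{\mathcal S}\times_3\Theta-\mathcal S\|_*\le(1+2\mu)\|\tilde{\mathcal S}-\mathcal S\|_*\le C\rho .$$

*Step 4: truncation across assets.* The columns of $\hat Q$ are leading eigenvectors of $\hat G=D^{-1}\sum_l\tilde\Psi_l^2$. Its counterpart $G=D^{-1}\sum_l\Psi_l^2$ satisfies $G=\Pi G\Pi\succeq C_1^2p^2\Pi$. The Cauchy–Schwarz inequality in $l$ gives

$$\|\hat G-G\|_\infty\le p^2\|\tilde{\mathcal S}-\mathcal S\|_*\big(\|\tilde{\mathcal S}\|_*+\|\mathcal S\|_*\big)\le Cp^2\rho .$$

By Lemma A.1, $\|\hat\Pi-\Pi\|_\infty\le C\rho$, and so $\|\hat\Pi\|_\infty\le C$. Applying (A.1) to

$$\hat{\mathcal S}-\mathcal S=(\tilde{\mathcal S}\times_3\Theta-\mathcal S)\times_1\hat\Pi\times_2\hat\Pi+\mathcal S\times_1(\hat\Pi-\Pi)\times_2\hat\Pi+\mathcal S\times_2(\hat\Pi-\Pi)$$

gives $\|\hat{\mathcal S}-\mathcal S\|_*\le C\rho$.

*Step 5: extrapolation.* Since $h(x)'\Phi=\phi(x)'$, we have

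$$\hat\Psi(x)-\Psi^\circ(x)=(\hat{\mathcal S}-\mathcal S^\circ)\times_3h(x)'.$$

By (A.1), (A.4) and (A.5), $\|\hat\Psi(x)-\Psi(x)\|_{\max}\le C\rho\,(1+\|\phi(x)\|)$ for every $x\in\mathcal X$. ∎

### A.3 Proof of Theorem 3.1

Let $Z=\hat\Psi(x_{D+1})-\Psi_{D+1}$. Then

$$\hat\Gamma^L_{D+1}-\Gamma^*-\Delta_L=Z+\frac1{|L|}\sum_{l\in L}(\hat\Sigma_l-\Sigma_l).\tag{A.6}$$

Put $b=1+\sup_x\|\phi(x)\|$. Assumption 3.2(i) forces $\bar\phi^2\ge c_{\min}$, so $b\rho\le C\delta/\sqrt J$. Proposition 3.1 and Assumption 3.1(v) give

$$\|Z\|_{\max}\le Cb\rho,\qquad e_l:=\|\tilde\Sigma_l-\Sigma_l\|_{\max}\le C\rho\,(1+\|\phi(x_l)\|)\le Cb\rho .$$

We may assume $\tau\le1$.

*Part (a).* Each entry satisfies

$$|\hat\Sigma_{l,ij}-\Sigma_{l,ij}|\le e_l+\tau_{ij}\le e_l+\tau(\bar\sigma+e_l).$$

Inserting this in (A.6) proves (a).

*Part (b), idiosyncratic term.* Discard a further event of probability at most $\alpha/2$, so that $e_l\le C\omega$ for all $l\in L$. Choose $K$ large enough that $e_l\le c_1\tau/4$.

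Fix $l\in L$ and set $u_{ij}=\tau(\Sigma_{l,ii}\Sigma_{l,jj})^{1/2}$. Since $\Sigma_{l,ii}>c_1$, we have $e_l\le u_{ij}/4$ and $3u_{ij}/4\le\tau_{ij}\le5u_{ij}/4$. If $|\Sigma_{l,ij}|<u_{ij}/2$, then $i\ne j$ and $|\tilde\Sigma_{l,ij}|<\tau_{ij}$, so $\hat\Sigma_{l,ij}=0$. Otherwise the error is at most $e_l+\tau_{ij}\le3u_{ij}/2$. In both cases,

$$|\hat\Sigma_{l,ij}-\Sigma_{l,ij}|\le3\min(|\Sigma_{l,ij}|,u_{ij})\le3|\Sigma_{l,ij}|^\eta u_{ij}^{1-\eta}.$$

By (2.2), all absolute row and column sums of $\hat\Sigma_l-\Sigma_l$ are at most $Cs_p\tau^{1-\eta}$. Since $\Gamma^*\succeq c_1I$,

$$\|\hat\Sigma_l-\Sigma_l\|_{\Gamma^*}\le c_1^{-1}\|\hat\Sigma_l-\Sigma_l\|\le Cs_p\omega^{1-\eta}.$$

*Part (b), factor term.* Let $\Pi^\perp=I-\Pi$ and $T=p^{-1/2}\Pi+\Pi^\perp$. Then $\Gamma^*\succeq C_1p\Pi+c_1I\succeq T^{-2}/C$, so $\|\Gamma^{*-1/2}T^{-1}\|\le C$. Expanding $TZT$ and using $\|Z\|_F\le p\|Z\|_{\max}$, we obtain

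$$\|Z\|_{\Gamma^*}\le Cp^{-1/2}\|TZT\|_F\le C\|Z\|_{\max}+Cp^{-1/2}\|\Pi^\perp Z\Pi^\perp\|_F .$$

Because $\Pi^\perp\Psi_{D+1}=0$,

$$\Pi^\perp Z\Pi^\perp=\Pi^\perp\hat\Pi\,\hat\Psi(x_{D+1})\,\hat\Pi\Pi^\perp .$$

Here $\|\Pi^\perp\hat\Pi\|=\|(\hat\Pi-\Pi)\hat\Pi\|\le C\rho$. By (A.1) and (A.4), $\|\hat\Psi(x_{D+1})\|_F\le Cpb\|\hat{\mathcal S}\|_*\le Cpb$. Since $b\ge1$,

$$\|Z\|_{\Gamma^*}\le C\big(b\rho+\sqrt p\,b\rho^2\big)\le C\big(\delta/\sqrt J+\sqrt p\,\delta^2/J\big).$$

Combining the two terms in (A.6) proves (b). ∎
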